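# Individual Fairness through Perturbation Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group fairness can be enforced by bounding the variance of a prediction rate under random demographic shifts. We show that individual fairness can also be enforced by bounding a variance, for arbitrary metrics and predictors, and we determine the exact cost. Every population with entropy $H$ bits admits a random perturbation with two properties. Each $L$-Lipschitz predictor has variance at most $L^2$, and each predictor with variance at most $L^2$ is $L\sqrt{H/\varepsilon}$-Lipschitz outside a fraction $\varepsilon$ of the population. The underlying inequality is sharp, constant included, among all quadratic criteria. A population-preserving version gives a two-sided equivalence. For $k$ protected groups, the guarantee holds for all demographic compositions at once, with $H$ replaced by $O(H\log k)$. Individual and group fairness can therefore be imposed in a single second-order cone program.

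## 1 Introduction

Two families of definitions dominate algorithmic fairness. *Group fairness* compares prediction rates across protected groups. *Individual fairness* asks that the predictor be Lipschitz for a metric describing which individuals are alike [4]. Taturyan, Laclau and Clémençon [20] recently expressed both as stability under perturbations of the data distribution. For group fairness, they showed that the worst-case perturbation can be replaced by a random one: the variance of the prediction rate is proportional to the squared unfairness gap. This identity makes their learning problem a cone program. They suggest randomizing local perturbations to treat individual fairness in the same way, and leave that direction open.

The obstacle is that the prediction rate is affine in a single demographic parameter, whereas individual fairness imposes a constraint on every pair, at every distance. A perturbation chosen in advance may miss the pairs on which a predictor is unfair. It is not clear that any one perturbation works for all predictors.

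In this article, we prove that such a perturbation always exists. The loss relative to the worst case is at most the Shannon entropy of the population.

**Contributions.** We define the perturbation variance and the individual unfairness of a predictor (Section 2). Section 3 contains three main results.

1. One random perturbation bounds the squared unfairness of every predictor by $H$ times its variance. No quadratic criterion does better on the Hamming cube (Theorem 1).
2. On $N$ individuals, a perturbation that preserves the population makes the two quantities equivalent up to a factor $O(\log N)$ (Theorem 2).
3. One perturbation per group serves all compositions of $k$ groups, at an extra factor $O(\log k)$ (Theorem 3).

We then derive a learning procedure and a black-box audit (Section 4). All proofs are in the Supplementary Material.

**Related works.** Graph Laplacian penalties are a common surrogate for individual fairness [14, 15, 18]. The closest guarantee we know is that of Petersen et al. [18]. It is asymptotic and local, and it assumes a Mahalanobis metric, a smooth density and a smooth predictor. Rothblum and Yona [19] control violations on independent pairs, which need not include similar individuals. Other methods solve an inner adversarial problem [24] or smooth the predictor in $\ell_p$ spaces [22]. Lipschitz testing was introduced on the line and the cube [12]. On general domains, non-adaptive testing of the related property of monotonicity takes $N^{1/2-o(1)}$ queries [9, 23].

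Our measure of unfairness is a form of the Hajłasz seminorm [11]. Infinitesimal Sobolev norms on doubling spaces are known to be equivalent to Hilbertian ones [1, 3]. Theorem 1 is a global statement with no doubling assumption. It can be read as a nonlinear counterpart of John's theorem [13], with entropy in place of dimension. Its dual form is related to the matching inequalities studied by Briët et al. [2].

The proofs borrow several tools. Theorem 1 uses the identity between information and Gaussian estimation error [10, 21], in the manner of stochastic localization [6, 7]. Theorem 3 combines the iterative approach to private query release [5] with a Herbst-type argument. Proposition 2 uses the exponential mechanism [17], in the spirit of the partitions of unity of [16].

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\Delta_k$ for the probability simplex. The symbol $\log$ denotes the binary logarithm, and $H(\mu)=\sum_x\mu(x)\log(1/\mu(x))$. All norms are Euclidean unless indicated.

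## 2 Defining individual fairness through random perturbations

### 2.1 Background and preliminaries

Let $(\mathcal X,d)$ be a metric space with $N\ge2$ points, and let $\mu$ be the law of the features $X$. Infinite spaces are treated in Corollary 1. Points that have probability zero in all the populations under consideration are deleted. For a predictor $h$ with values in a Euclidean space, set
$$\nabla h(x,y)=\frac{\|h(x)-h(y)\|}{d(x,y)}\quad(x\ne y),\qquad \nabla h(x,x)=0 .$$

**Definition 1 (Individual Fairness [4]).** The predictor $h$ is individually fair with constant $L$ if $\operatorname{Lip}(h):=\max_{x,y}\nabla h(x,y)\le L$.

### 2.2 Perturbation variance and individual unfairness

**Definition 2 (Perturbation variance).** A *random perturbation* is a law $\nu$ on pairs $(X,X')\in\mathcal X^2$. The perturbation variance of $h$ is $V_\nu(h)=\mathbb E_\nu[\nabla h(X,X')^2]$.

Symmetrizing $\nu$ does not change $V_\nu$. For symmetric $\nu$ and real $h$, it is the variance of $(h(X')-h(X))/d(X,X')$. It is a quadratic form in $h$, and $V_\nu(h)\le\operatorname{Lip}(h)^2$.

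No variance can control $\operatorname{Lip}(h)$ itself. If all distances equal $1$, the variances of the $N$ point indicators sum to at most $2$, although each has Lipschitz constant $1$. We therefore weigh violations by the share of the population they affect.

**Definition 3 (Individual unfairness).** Let $\Gamma(\mu)$ be the set of perturbations whose two marginals equal $\mu$. The individual unfairness $\mathcal U_\mu(h)\geq 0$ is given by
$$\mathcal U_\mu(h)^2=\max_{\gamma\in\Gamma(\mu)}V_\gamma(h).$$

Here an adversary inspects $h$ and then pairs up the individuals in the least favourable way.

**Proposition 1 (Unfairness and the Lipschitz property).** We have
$$\mathcal U_\mu(h)^2=\min\Big\{\mathbb E_\mu u\ :\ u\ge0,\ \ \nabla h(x,y)^2\le\tfrac{u(x)+u(y)}2\ \text{ for all }x,y\in\operatorname{supp}\mu\Big\}.$$
For each $\varepsilon\in(0,1)$, the predictor $h$ is $\mathcal U_\mu(h)/\sqrt\varepsilon$-Lipschitz on a set of probability at least $1-\varepsilon$. If $h$ is $[0,1]$-valued, it agrees on that set with a $[0,1]$-valued predictor having this Lipschitz constant on all of $\mathcal X$.

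**Example 1.** Take a uniform population of $N/2$ pairs of twins. Twins are at distance $N^{-1/2}$ and all other distances equal $1$. Let $h$ accept one twin in each pair and reject the other. Then $\mathcal U_\mu(h)^2=N$, while independent pairs give $V_{\mu\otimes\mu}(h)\le2$. The choice of perturbation can thus matter by a factor of order $N$.

Our results also assign a score to each individual.

**Definition 4 (Certificate).** A *certificate* is a family $(Q_x)_{x\in\mathcal X}$ of positive semidefinite quadratic forms on $\mathbb R^{\mathcal X}$ such that
$$\nabla h(x,y)^2\le\tfrac12\big(Q_x(h)+Q_y(h)\big)\qquad\text{for all }h,x,y .$$

Quadratic forms are extended to vector-valued maps by summing over coordinates. Any certificate satisfies $\mathcal U_\mu(h)^2\le\mathbb E_\mu Q_X(h)$ for every $\mu$.

## 3 From worst-case stability to variance control

### 3.1 A sharp inequality

**Theorem 1 (Individual fairness and variance).**

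1. For every $(\mathcal X,d,\mu)$, there are a random perturbation $\nu$ and a certificate $Q$ such that, for all predictors $h$,
$$\mathcal U_\mu(h)^2\ \le\ \mathbb E_\mu Q_X(h)\ \le\ H(\mu)\,V_\nu(h).$$
2. Let $\mu$ be uniform on the Hamming cube $\{0,1\}^D$. For every quadratic form $V$ with $V\le\operatorname{Lip}^2$, some binary classifier has $\mathcal U_\mu(h)=1$ and $V(h)\le1/H(\mu)$.

The single constraint $V_\nu(h)\le L^2$ thus admits every $L$-Lipschitz predictor. Every predictor it admits is $L\sqrt{H(\mu)/\varepsilon}$-Lipschitz outside a fraction $\varepsilon$ of the population.

The proof lets an observer estimate $h(X)$ from a noisy view of $X$. If two close individuals are treated differently, the observer must err on one of them. The total error, summed over all noise levels, is governed by the entropy of $X$.

**Remark 1 (On randomized predictors).** The Hellinger distance is Euclidean, so it is covered. The square root of total variation also embeds in Hilbert space. Applying Theorem 1 to the metric $\sqrt d$ therefore gives the same inequality for the mean of $\mathrm{TV}(h(X),h(X'))/d(X,X')$.

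On an infinite space, we work at a resolution $\tau>0$: the distance between distinct points becomes $d+\tau$.

**Corollary 1 (General metric spaces).** Let $\mu$ be a Borel law on a separable metric space. Let $q$ be a measurable map with finite range and $d(x,q(x))\le\tau$, and let $H$ be the entropy of $q(X)$. At resolution $\tau$, there is a perturbation $\nu$ such that all measurable $h$ satisfy
$$\mathcal U_\mu(h)^2\le25\,(1+H)\,V_\nu(h).$$
Moreover, $h$ is $5\sqrt{(1+H)V_\nu(h)/\varepsilon}$-Lipschitz on a set of probability at least $1-\varepsilon$.

On the unit ball of any $D$-dimensional norm, one can take $H\le D\log(3/\tau)$ for $\tau\le1$.

### 3.2 Population-preserving perturbations

The perturbation of Theorem 1 may oversample rare individuals, so a large variance need not imply a large unfairness. Requiring $X$ and $X'$ to have law $\mu$ removes this defect.

**Theorem 2 (Two-sided equivalence).** There is a symmetric $\nu\in\Gamma(\mu)$ such that, for all $h$,
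$$V_\nu(h)\ \le\ \mathcal U_\mu(h)^2\ \le\ (256+48\log N)\,V_\nu(h).$$

One step of a fixed reversible Markov chain is therefore as revealing, up to $O(\log N)$, as the worst population-preserving perturbation tailored to $h$. The order $\log N$ is optimal by part 2 of Theorem 1.

### 3.3 Uniform deployment

Let the sensitive attribute $G$ take $k\ge2$ values, and let $\mu_g$ be the law of $X$ given $G=g$. A deployment population has the form $\mu_\pi=\sum_g\pi_g\mu_g$, with $\pi\in\Delta_k$ unknown. Put $\bar H=\max_\pi H(\mu_\pi)\le\log N$.

Applying Theorem 1 within each group is not enough, because it ignores similar individuals from different groups. Applying it to the balanced mixture loses a factor $k$. The next result makes this loss logarithmic.

**Theorem 3 (Uniform deployment).** Let $A=\min\{k,\,710\log k\}\,\bar H$. There are perturbations $\nu_1,\dots,\nu_k$ and a certificate $Q$ such that, for all $\pi\in\Delta_k$ and all $h$,
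$$\mathcal U_{\mu_\pi}(h)^2\ \le\ \mathbb E_{\mu_\pi}Q_X(h)\ \le\ A\sum_{g}\pi_gV_{\nu_g}(h).\tag{1}$$

**Remark 2 (On computation).** In the variables $Q_x$ and $A\nu_g$, Definition 4 and the last inequality of (1) are linear matrix inequalities. The perturbations of Theorems 1–3 are thus solutions of semidefinite programs of size polynomial in $N$ and $k$.

When each individual forms a group, (1) covers all distributions on $\mathcal X$. This case has an explicit solution. For $z\ne x$, let
$$w_x(z)=\int_0^\infty\frac{\beta\,e^{-\beta d(x,z)}}{\sum_{z'}e^{-\beta d(x,z')}}\,d\beta ,\qquad \kappa_x(z)\ \propto\ w_x(z)\,d(x,z)^2 ,$$
where $\kappa_x$ is normalized to be a probability.

**Proposition 2 (Distribution-free perturbations).**

1. For every $\mu$, let $\nu$ be the law of $(X,X')$ with $X\sim\mu$ and $X'\sim\kappa_X$. Then $\mathcal U_\mu(h)^2\le8\ln N\,(\ln N+2)\,V_\nu(h)$ for all $h$.
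2. There are arbitrarily large metric spaces with the following property. If perturbations $(\nu_x)_{x\in\mathcal X}$ satisfy $\mathcal U_\mu(h)^2\le A\sum_x\mu(x)V_{\nu_x}(h)$ for all $\mu$ and $h$, then $A\ge c\,(\log N/\log\log N)^2$, with $c>0$ absolute.

Theorem 3 is thus optimal in order for bounded $k$, and optimal up to $(\log\log N)^2$ for $k=N$.

## 4 Methodology: one cone program for both notions of fairness

### 4.1 Problem formulation

Fix randomized classifiers $h_1,\dots,h_K:\mathcal X\to[0,1]$ and write $h_\alpha=\sum_j\alpha_jh_j$ for $\alpha\in\Delta_K$. For a label $Y\in\{0,1\}$ and given weights $p\in\Delta_k$, the risk is $\mathcal R(h)=\sum_gp_g\,\mathbb E[\,|h(X)-Y|\mid G=g]$.

For group fairness we use the functional of [20],
$$\mathcal C_\Pi(h;t)=\mathbb E_{\pi\sim\Pi}\big[(\mathbb E_{\mu_\pi}h-t)^2\big],$$
where $\Pi$ is a chosen law on $\Delta_k$ and $t$ is a target rate.

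For individual fairness we take $\nu_g$ and $A$ from Theorem 3. If the laws $\mu_g$ are unknown, we instead draw $X\sim\mu_g$ and $X'\sim\kappa_X$, and set $A=8\ln N(\ln N+2)$.

From each group we observe $n$ i.i.d. labelled examples and $n$ i.i.d. pairs with law $\nu_g$. Hats denote the resulting plug-in estimates. With $\epsilon_n=\sqrt{\ln(6kK^2/a)/(2n)}$, we solve the second-order cone program
$$\hat\alpha\in\arg\min_{\alpha\in\Delta_K}\Big\{\hat{\mathcal R}(h_\alpha):\ \hat{\mathcal C}_\Pi(h_\alpha;t)^{1/2}\le\sqrt\delta+\epsilon_n,\ \ \hat V_{\nu_g}(h_\alpha)\le L^2\ \ \forall g\Big\}.$$

### 4.2 Convergence rates

Let $d_{\min}$ be the smallest positive distance. At resolution $\tau$ it is at least $\tau$.

**Theorem 4 (Learning).** Suppose some $L$-Lipschitz mixture satisfies $\mathcal C_\Pi\le\delta$, and let $h^\star$ be one of least risk. With probability at least $1-a$, the program is feasible and the following hold.

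1. *Risk.* $\mathcal R(h_{\hat\alpha})\le\mathcal R(h^\star)+2\epsilon_n$.
2. *Group fairness.* $\mathcal C_\Pi(h_{\hat\alpha};t)^{1/2}\le\sqrt\delta+2\epsilon_n$.
3. *Individual fairness.* $\mathcal U_{\mu_\pi}(h_{\hat\alpha})^2\le A\,(L^2+2\epsilon_n/d_{\min}^2)$ for all $\pi\in\Delta_k$.

When the task is to audit one fixed predictor, the dependence on $d_{\min}$ can be removed.

**Theorem 5 (Auditing).** Write $H=H(\mu)$. There is a perturbation $\nu$ such that, for all real-valued $h$, all $L>0$ and all $\varepsilon\in(0,1)$, at least one of the following holds:

- $h$ is $4L\sqrt{H/\varepsilon}$-Lipschitz on a set of probability at least $1-\varepsilon$;
- $\nu(\nabla h>L)\ge\varepsilon/(16H)$.

In the second case, $O(H/\varepsilon)$ non-adaptive queries find, with constant probability, a pair that violates Definition 1.

## 5 Conclusion and perspectives

Individual fairness admits a variance formulation in every metric space, and the exact worst-case cost is the entropy of the population. The formulation extends to unknown demographic compositions and fits in the same cone program as group fairness.

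Three questions remain. We do not know the optimal dependence on $k$ between the two extremes of Theorem 3. The semidefinite programs are polynomial in $N$, which is too large for finely discretized feature spaces. Finally, Theorem 5 proves that its perturbation exists but gives no efficient construction.

## Organization of the Supplementary Material

- Appendix A proves Proposition 1 and two lemmas used throughout.
- Appendix B proves the results of Section 3.
- Appendix C proves the results of Section 4.

We use the minimax theorem for bilinear functions on two finite-dimensional convex sets, one of which is compact. We also use the following inequality, obtained by minimizing over $c$. For $p,q\ge0$, with $0/0=0$,
$$p\,(a-c)^2+q\,(b-c)^2\ \ge\ (a-b)^2\,\frac{pq}{p+q}.\tag{2}$$

## A Duality and certificates

### A.1 Proof of Proposition 1

Let $c$ be a symmetric cost that vanishes on the diagonal. By linear programming duality, $\max_{\gamma\in\Gamma(\mu)}\mathbb E_\gamma c$ is the minimum of $\mathbb E_\mu[a+b]$ over functions with $a(x)+b(y)\ge c(x,y)$ on the support.

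Given such $a$ and $b$, the function $u=a+b$ is nonnegative and satisfies $u(x)+u(y)\ge2c(x,y)$. Conversely, any such $u$ yields $a=b=u/2$. Taking $c=(\nabla h)^2$ proves the identity.

By Markov's inequality, $S=\{x\in\operatorname{supp}\mu:\ u(x)\le\mathcal U_\mu(h)^2/\varepsilon\}$ has probability at least $1-\varepsilon$. On $S$, the predictor is $L'$-Lipschitz with $L'=\mathcal U_\mu(h)/\sqrt\varepsilon$. For the last claim, clip the McShane extension $x\mapsto\min_{y\in S}\{h(y)+L'd(x,y)\}$ to $[0,1]$. ∎

### A.2 Reduction to one map per group

**Lemma 1.** Let $\mu_1,\dots,\mu_k$ be laws whose supports cover $\mathcal X$, and let $\mathcal N$ be a compact convex set of perturbations. Suppose that for all Euclidean-valued maps $f^1,\dots,f^k$ and all $\eta>0$, some certificate satisfies
$$\sum_g\mathbb E_{\mu_g}Q_X(f^g)\le A\sum_g\max_{\nu\in\mathcal N}V_\nu(f^g)+\eta .$$
Then there are $\nu_1,\dots,\nu_k\in\mathcal N$ and one certificate such that $\mathbb E_{\mu_g}Q_X(h)\le AV_{\nu_g}(h)$ for all $g$ and $h$.

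*Proof.* Identify quadratic forms with symmetric matrices. As the $\nu_g$ and $Q$ vary, the block-diagonal matrices
$$M=\bigoplus_g\big(AV_{\nu_g}-\mathbb E_{\mu_g}Q_X\big)$$
form a convex set.

Any block-diagonal $\Sigma\succeq0$ can be written $\bigoplus_g\sum_if^g_i(f_i^g)^\top$. The hypothesis therefore gives $\sup_M\operatorname{tr}(M\Sigma)\ge0$. The minimax theorem, over such $\Sigma$ of trace one, yields $\sup_M\lambda_{\min}(M)\ge0$.

Along a maximizing sequence each $Q_x$ is bounded, since it is positive semidefinite and $\mu_g(x)>0$ for some $g$. Certificates form a closed set, so any limit point has the required property. ∎

### A.3 The Gaussian certificate

**Lemma 2.** Let $\rho$ be a law with full support on a finite metric space. Let $f$ take values in $\mathbb R^m$, and let $\lambda>\operatorname{Lip}(f)$. There is a certificate with
$$Q_x(f)\le\lambda^2\log\frac1{\rho(x)}\qquad\text{for every }x .$$

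*Proof.* Let $\xi$ be standard Gaussian in $\mathbb R^m$, and let $p^s_x$ be the density of $\sqrt s f(x)+\xi$. For real $h$, define
$$\hat h_s(z)=\frac{\sum_y\rho(y)p_y^s(z)h(y)}{\sum_y\rho(y)p^s_y(z)},\qquad R^s_x(h)=\int\big(h(x)-\hat h_s(z)\big)^2p_x^s(z)\,dz .$$
Since $\hat h_s$ is linear in $h$, each $R_x^s$ is a positive semidefinite quadratic form.

*Step 1: the total error on $f$.* Fix $x$, put $v_y=f(y)-f(x)$, and let
$$F(s)=\mathbb E\ln\sum_y\frac{\rho(y)}{\rho(x)}\exp\Big(\sqrt s\,v_y\cdot\xi-\frac s2\|v_y\|^2\Big).$$
Then $F(0)=\ln(1/\rho(x))$, and $F\ge0$ because the term $y=x$ equals $1$.

Let $\langle\cdot\rangle$ denote the average over $y$ with weights proportional to the summands. These are the weights defining $\hat h_s$ at $z=\sqrt sf(x)+\xi$. Gaussian integration by parts gives
$$\mathbb E[\langle v\rangle\cdot\xi]=\sqrt s\;\mathbb E\big[\langle\|v\|^2\rangle-\|\langle v\rangle\|^2\big].$$
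Hence, for $s>0$,
$$F'(s)=\mathbb E\Big[\frac{\langle v\rangle\cdot\xi}{2\sqrt s}-\frac{\langle\|v\|^2\rangle}2\Big]=-\frac12\mathbb E\|\langle v\rangle\|^2=-\frac12R_x^s(f).$$
Integrating,
$$\int_0^SR_x^s(f)\,ds=2\ln\frac1{\rho(x)}-2F(S)\le2\ln\frac1{\rho(x)} .\tag{3}$$

*Step 2: the overlap of two Gaussians.* Let $\omega(s)=\int pq/(p+q)$, where $p$ and $q$ are Gaussian densities with identity covariance and means at distance $\sqrt s$.

Apply Step 1 to the space $\{0,1\}$ with the uniform law and $f(x)=x$. In that case
$$R_0^s(f)+R_1^s(f)=\int\frac{pq^2+qp^2}{(p+q)^2}=\omega(s).$$
The bound $\ln(1+t)\le\sqrt t$ gives $F(S)\le e^{-S/8}$ for both points. So (3) yields $\int_0^\infty\omega(s)\,ds=4\ln2$.

*Step 3: the certificate.* Return to the general case. By (2), for all $h$ and all $x\neq y$,
$$R_x^s(h)+R_y^s(h)\ge(h(x)-h(y))^2\;\omega\big(s\|f(x)-f(y)\|^2\big).$$
The last factor has integral $4\ln2/\|f(x)-f(y)\|^2$ over $s>0$, possibly infinite. This strictly exceeds $4\ln2/(\lambda d(x,y))^2$. Choose a finite $S$ such that the integral over $[0,S]$ still exceeds that value for every pair. Then
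$$Q_x=\frac{\lambda^2}{2\ln2}\int_0^SR_x^s\,ds$$
is a certificate, and (3) gives the bound on $Q_x(f)$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Take $k=1$ in Lemma 1, and let $\mathcal N$ be the set of all perturbations. Then $\max_{\nu\in\mathcal N}V_\nu(f)=\operatorname{Lip}(f)^2$. Lemma 2, with $\rho=\mu$ and $\lambda$ close to $\operatorname{Lip}(f)$, verifies the hypothesis for $A=H(\mu)$. This proves part 1.

For part 2, let $h_i(x)=x_i$. For any signs $\sigma_i$, the function $\sum_i\sigma_ih_i$ is $1$-Lipschitz. Averaging over independent uniform signs,
$$\sum_iV(h_i)=\mathbb E\,V\Big(\sum_i\sigma_ih_i\Big)\le1 .$$
Some $i$ therefore has $V(h_i)\le1/D=1/H(\mu)$. Flipping coordinate $i$ preserves $\mu$, so $\mathcal U_\mu(h_i)=1$. ∎

### B.2 Proof of Corollary 1

Discard the cells of $q$ that have probability zero. Apply Theorem 1 to $q(X)$ at resolution $\tau$, obtaining $\nu_1$ and $Q$. If only one cell remains, take $Q=0$. Let $\nu_0$ be the law of $(X,q(X))$.

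At resolution $\tau$, distinct points $x,y$ are at distance at least $\tau$. The pair $(x,q(x))$ is at distance at most $2\tau$, and $(q(x),q(y))$ is at most three times as far apart as $(x,y)$. Hence
$$\nabla h(x,y)\le2\nabla h(x,q(x))+3\nabla h(q(x),q(y))+2\nabla h(y,q(y)).$$
By Cauchy–Schwarz, $\nabla h(x,y)^2\le(u(x)+u(y))/2$, where
$$u(x)=25\big[\nabla h(x,q(x))^2+Q_{q(x)}(h)\big].$$
With $\nu=(\nu_0+H\nu_1)/(1+H)$, we have $\mathbb E_\mu u\le25(1+H)V_\nu(h)$. Integrating against any $\gamma\in\Gamma(\mu)$ gives the first claim, and Markov's inequality gives the second. ∎

### B.3 Proof of Theorem 2

The left inequality holds for every $\nu\in\Gamma(\mu)$. For the right one we use Lemma 1 with $k=1$ and $\mathcal N=\Gamma(\mu)$, and symmetrize the resulting $\nu$.

Fix $f$ and $\eta>0$. Proposition 1 provides $u>0$ with
$$\nabla f(x,y)^2\le\tfrac12(u(x)+u(y)),\qquad \mathbb E_\mu u=\mathcal U_\mu(f)^2+\eta .$$
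It suffices to build a certificate with $Q_x(f)\le(256+48\log N)\,u(x)$.

*Construction.* Let $l(x)$ be the integer with $4^{l(x)-1}<u(x)\le4^{l(x)}$, and let $j_0=\min_xl(x)$. For $j\ge j_0$, put $B_j=\{x:l(x)\le j\}$.

The map $f$ is $2^j$-Lipschitz on $B_j$. Lemma 2, with the uniform law, gives a certificate $Q^j$ on $B_j$ such that $Q^j_x(f)\le\frac984^j\log N$.

For each $x$, let $x_j$ be a nearest point of $B_j$, so that $x_{l(x)}=x$. Writing $l=l(x)$, define
$$Q_x(h)=32\sum_{j_0<j\le l}2^{l-j}\,\nabla h(x_j,x_{j-1})^2+8\sum_{j_0\le j\le l}Q^j_{x_j}(h).$$

*This is a certificate.* Take $x\ne y$ with $i=l(y)\le l=l(x)$. For $j\ge i$ we have $y\in B_j$, hence $d(x,x_j)\le d(x,y)$. Consecutive points of the chain $x_l,x_{l-1},\dots,x_i,y$ are therefore within $2d(x,y)$ of each other, and
$$\nabla h(x,y)\le2\sum_{i<j\le l}\nabla h(x_j,x_{j-1})+2\,\nabla h(x_i,y).$$
Square this and apply Cauchy–Schwarz, using $\sum_{j\le l}2^{j-l}\le2$:
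$$\nabla h(x,y)^2\le16\sum_{i<j\le l}2^{l-j}\nabla h(x_j,x_{j-1})^2+4Q^i_{x_i}(h)+4Q^i_y(h)\le\tfrac12\big(Q_x(h)+Q_y(h)\big).$$

*Its value on $f$.* Both $x_j$ and $x_{j-1}$ lie in $B_j$, so
$$Q_x(f)\le32\sum_{j\le l}2^{l-j}4^j+9\log N\sum_{j\le l}4^j\le(64+12\log N)\,4^l .$$
Since $4^l<4u(x)$, the required bound follows. ∎

### B.4 Proof of Theorem 3

Theorem 1 for the balanced mixture gives (1) with $A=k\bar H$, because each $\mu_g$ is at most $k$ times that mixture. It remains to obtain $A=710\,\bar H\log k$.

We need a certificate that is small on $k$ maps at once. To build it, we replace the Gaussian observation by a sequence of weak observations chosen adaptively.

Fix $1$-Lipschitz maps $f^1,\dots,f^k:\mathcal X\to\mathbb R^m$, and let $\theta=1/(4m\operatorname{diam}(\mathcal X)^2)$. A *channel* is a family $(P_x)_{x\in\mathcal X}$ of laws on a finite set. Mutual information $I$ is measured in nats.

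**Lemma 3 (One observation).** Let $\rho$ be any law on $\mathcal X$. Put $e_g(x)=\|f^g(x)-\mathbb E_\rho f^g\|$ and $M=\max_ge_g$. There is a channel such that, for $X\sim\rho$ and $Z\sim P_X$,
$$\big\|\sqrt{P_x}-\sqrt{P_y}\big\|^2\le\theta\,d(x,y)^2\ \ \text{for all }x,y,\qquad I(X;Z)\ge\frac{\theta\,\mathbb E_\rho M^2}{128\log k}.$$

*Proof.* The functions $e_g$ and $M$ are $1$-Lipschitz and bounded by $\operatorname{diam}(\mathcal X)$. We may assume $\mathbb E_\rho M^2>0$.

*Case 1: some $g$ has $\mathbb E_\rho e_g^2\ge\mathbb E_\rho M^2/64$.* Let $a(x)=\sqrt{\theta m}\,(f^g(x)-\mathbb E_\rho f^g)$. Its coordinates lie in $[-\frac12,\frac12]$. Output $(i,\sigma)\in[m]\times\{\pm1\}$ with probability $(1+\sigma a_i(x))/(2m)$.

On $[-\frac12,\frac12]$ we have $(\sqrt{1+a}-\sqrt{1+b})^2\le(a-b)^2/2$, which gives the first bound. The output is marginally uniform, so Pinsker's inequality for each $i$ gives
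$$I(X;Z)\ge\frac{\mathbb E_\rho\|a\|^2}{2m}\ge\frac{\theta\,\mathbb E_\rho M^2}{128}.$$

*Case 2: no such $g$ exists.* Let $\psi_g=e_g/M$, with $\psi_g=0$ where $M=0$. Let $\tilde\rho$ be the law proportional to $M^2\rho$. Under $\tilde\rho$, we have $\max_g\psi_g=1$ almost surely. Also $\mathbb E_{\tilde\rho}\psi_g^2<1/64$, so $\mathbb E_{\tilde\rho}\psi_g\le1/8$ for all $g$.

*Choice of a temperature.* For $X\sim\tilde\rho$ and $\beta>0$, define
$$\Lambda(\beta)=\max_{T}\big\{\beta\,\mathbb E\psi_W(X)-I(X;W)\big\}=\max_{w\in\Delta_k}\mathbb E\ln\sum_gw_ge^{\beta\psi_g(X)} .$$
The first maximum is over channels $T$ with output $W\in[k]$. The equality follows from $I(X;W)=\min_w\mathbb E\,\mathrm{KL}(T_X\|w)$ and the Gibbs variational principle. These also show that, for an optimal $w$, the first maximum is attained by
$$T_x^\beta(g)\propto w_ge^{\beta\psi_g(x)} .$$
Let $I_\beta$ be the mutual information of this channel.

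Using $T^\beta$ as a competitor at $\beta/2$ gives $\Lambda(\beta/2)\ge(\Lambda(\beta)-I_\beta)/2$, that is,
$$\frac{\Lambda(\beta)}\beta-\frac{\Lambda(\beta/2)}{\beta/2}\le\frac{I_\beta}{\beta}.\tag{4}$$
Jensen's inequality and $e^\psi\le1+(e-1)\psi$ give $\Lambda(1)\le(e-1)/8\le1/4$. Uniform weights give $\Lambda(\beta)\ge\beta-\ln k$.

Let $B$ be the power of two in $[2\ln k,4\ln k)$, so that $\Lambda(B)/B\ge1/2$. Summing (4) over $\beta=2,4,\dots,B$ yields $\sum_\beta I_\beta/\beta\ge1/4$. Since $\sum_\beta\beta\le2B$, some $\beta\ge2$ satisfies
$$\frac{I_\beta}{\beta^2}\ge\frac1{8B}\ge\frac1{32\ln k}.$$

*The channel.* With probability $b(x)=\theta M(x)^2/(3\beta^2)\le1/2$, output a sample from $T_x^\beta$. Otherwise output a blank symbol.

Now let $X\sim\rho$. Conditionally on a non-blank output, $X$ has law $\tilde\rho$. By the chain rule,
$$I(X;Z)\ge(\mathbb E_\rho b)\,I_\beta\ge\frac{\theta\,\mathbb E_\rho M^2}{96\ln k}\ge\frac{\theta\,\mathbb E_\rho M^2}{128\log k}.$$

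It remains to check the first bound. Let $r=d(x,y)$ and assume $M(y)\le M(x)$. If $M(y)>0$, then
$$|\psi_g(x)-\psi_g(y)|=\frac{|e_g(x)-e_g(y)+\psi_g(y)(M(y)-M(x))|}{M(x)}\le\frac{2r}{M(x)} .$$
The map $\psi\mapsto\sqrt{T^\beta}$ is $(\beta/2)$-Lipschitz from $\ell_\infty$ to $\ell_2$. Indeed, its derivative in a direction $v$ has squared norm $\beta^2\operatorname{Var}_{T^\beta}(v)/4$. Therefore, whether or not $M(y)$ vanishes,
$$\Big\|M(x)\sqrt{T_x^\beta}-M(y)\sqrt{T^\beta_y}\Big\|\le r+M(y)\Big\|\sqrt{T_x^\beta}-\sqrt{T^\beta_y}\Big\|\le(1+\beta)r\le\tfrac32\beta r .$$
The non-blank outputs thus contribute at most $\frac34\theta r^2$ to $\|\sqrt{P_x}-\sqrt{P_y}\|^2$. Since $b\le1/2$, the blank output contributes at most
$$\big(\sqrt{b(x)}-\sqrt{b(y)}\big)^2\le\tfrac1{12}\theta r^2 .$$
The total is at most $\theta r^2$. ∎

**Lemma 4.** For every law $\rho$ with full support, there is a certificate with
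$$\mathbb E_\rho\max_gQ_X(f^g)\le710\,H(\rho)\log k .$$

*Proof.* Draw $X\sim\rho$. Having observed $Z_{\le t}=(Z_1,\dots,Z_t)$, apply Lemma 3 to the posterior law of $X$, and draw $Z_{t+1}$ from the resulting channel. Define the positive semidefinite forms
$$R_x^t(h)=\mathbb E\Big[\big(h(x)-\mathbb E[h(X)\mid Z_{\le t}]\big)^2\ \Big|\ X=x\Big],\qquad Q_x=8\theta\sum_{t=0}^{J-1}R_x^t .$$

*This is a certificate for large $J$.* Let $r=d(x,y)>0$. Let $p_t$ and $q_t$ be the laws of $Z_{\le t}$ given $X=x$ and given $X=y$.

After any history, the next channel satisfies $\sum_z\sqrt{P_x(z)P_y(z)}\ge1-\theta r^2/2$. By induction, $\sum\sqrt{p_tq_t}\ge(1-\theta r^2/2)^t$. Cauchy–Schwarz then gives
$$\sum\frac{p_tq_t}{p_t+q_t}\ge\frac12\Big(\sum\sqrt{p_tq_t}\Big)^2\ge\frac12(1-\theta r^2)^t .$$
By (2) and a geometric sum,
$$\tfrac12\big(Q_x(h)+Q_y(h)\big)\ge2\big(1-(1-\theta r^2)^J\big)\,\nabla h(x,y)^2 .$$
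For $J$ large, the factor on the right is at least $1$ for every pair.

*Its value on the maps $f^g$.* Let $M_t$ be the function $M$ associated with the posterior at time $t$. Then $\max_gR_x^t(f^g)\le\mathbb E[M_t(x)^2\mid X=x]$. By Lemma 3 and the chain rule,
$$\mathbb E_\rho\max_gQ_X(f^g)\le8\sum_t\theta\,\mathbb E M_t(X)^2\le1024\log k\sum_tI(X;Z_{t+1}\mid Z_{\le t})\le1024\,(\ln2)\,H(\rho)\log k .$$
Finally, $1024\ln2<710$. ∎

*End of the proof of Theorem 3.* Let $f^1,\dots,f^k$ now be arbitrary, padded with zeros to a common dimension. Choose $\lambda_g>\operatorname{Lip}(f^g)$, and let $\rho=\mu_\pi$ with $\pi_g\propto\lambda_g^2$. Lemma 4 for the maps $f^g/\lambda_g$ gives a certificate with
$$\sum_g\mathbb E_{\mu_g}Q_X(f^g)\le\Big(\sum_g\lambda_g^2\Big)\,\mathbb E_\rho\max_gQ_X(f^g/\lambda_g)\le710\,\bar H\log k\sum_g\lambda_g^2 .$$
Each $\lambda_g$ can be taken arbitrarily close to $\operatorname{Lip}(f^g)$. Lemma 1 therefore applies, with $\mathcal N$ the set of all perturbations. Averaging its conclusion with any weights $\pi\in\Delta_k$ gives (1). ∎

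### B.5 Proof of Proposition 2

*Part 1.* Let $p_x^\beta$ be the law proportional to $e^{-\beta d(x,\cdot)}$, and let $r=d(x,y)$. The triangle inequality gives $p_y^\beta\ge e^{-2\beta r}p_x^\beta$. By (2),
$$\sum_z\Big[p_x^\beta(z)(h(x)-h(z))^2+p_y^\beta(z)(h(y)-h(z))^2\Big]\ge\tfrac12e^{-2\beta r}(h(x)-h(y))^2 .$$
Integrate against $\beta\,d\beta$, using $\int_0^\infty\beta e^{-2\beta r}d\beta=1/(4r^2)$. This shows that
$$Q_x(h)=16\sum_{z\ne x}w_x(z)(h(x)-h(z))^2=16\,m_x\,\mathbb E_{z\sim\kappa_x}\nabla h(x,z)^2$$
is a certificate, where $m_x=\sum_{z\ne x}w_x(z)d(x,z)^2$.

To bound $m_x$, let $\zeta(\beta)=\ln\sum_ze^{-\beta d(x,z)}$. This function is convex and decreases from $\ln N$ to $0$. Moreover,
$$m_x=\int_0^\infty\beta\,\big(\zeta''+(\zeta')^2\big)\,d\beta .$$
Integration by parts gives $\int\beta\zeta''=\ln N$. Convexity gives $-\beta\zeta'\le\ln N-\zeta$, so
$$\int\beta(\zeta')^2\le\int(\ln N-\zeta)(-\zeta')=\tfrac12(\ln N)^2 .$$
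Hence $16m_x\le8\ln N(\ln N+2)$, and the claim follows.

*Part 2.* For each integer $t\ge2$, there is a connected $t^2$-regular graph with girth greater than $2t+2$ and $N\le t^{O(t)}$ vertices [8]. Equip it with the graph metric.

For an edge $e=\{x,y\}$, the vertices within distance $t$ of $e$ induce a tree. Define
$$h_e(z)=\begin{cases}1-d(z,x)/t&\text{on the side of }x\text{ in this tree},\\-1+d(z,y)/t&\text{on the side of }y,\\0&\text{elsewhere.}\end{cases}$$
This function changes by $2$ across $e$, and by at most $1/t$ across any other edge. So $f^x=(h_e)_{e\ni x}$ satisfies $\operatorname{Lip}(f^x)^2\le4+t^2/t^2=5$.

For $\mu$ uniform on the endpoints of $e$, we have $\mathcal U_\mu(h_e)^2=4$. The hypothesis gives $8\le A\,(V_{\nu_x}(h_e)+V_{\nu_y}(h_e))$. Summing over the $Nt^2/2$ edges,
$$4Nt^2\le A\sum_xV_{\nu_x}(f^x)\le5AN .$$
Thus $A\ge4t^2/5$. Since $\log N=O(t\log t)$, the claim follows. ∎

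## C Proofs for Section 4

### C.1 Proof of Theorem 4

For each group, consider the $K$ risks, the $K$ prediction rates and the $K^2$ entries of the matrix of $\alpha\mapsto V_{\nu_g}(h_\alpha)$. The risks and rates are means of $[0,1]$-valued variables. The entries are means of variables bounded by $d_{\min}^{-2}$ in absolute value.

Apply Hoeffding's inequality and a union bound over these at most $3kK^2$ quantities. With probability at least $1-a$, all risks and rates are estimated within $\epsilon_n$, and all entries within $2\epsilon_n/d_{\min}^2$.

The risk and the rates are linear in $\alpha\in\Delta_K$. Using also the triangle inequality in $L^2(\Pi)$, we obtain, uniformly over mixtures,
$$|\hat{\mathcal R}-\mathcal R|\le\epsilon_n,\qquad|\hat{\mathcal C}_\Pi^{1/2}-\mathcal C_\Pi^{1/2}|\le\epsilon_n,\qquad|\hat V_{\nu_g}-V_{\nu_g}|\le2\epsilon_n/d_{\min}^2 .$$
Since $\hat V_{\nu_g}(h^\star)\le L^2$ always holds, $h^\star$ is feasible. Parts 1 and 2 follow. Part 3 follows from Theorem 3 or from part 1 of Proposition 2, according to the choice of $\nu_g$. ∎

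### C.2 Proof of Theorem 5

Let $\phi(s)=s/(1+s)$ and $P(h)=\max_{\gamma\in\Gamma(\mu)}\mathbb E_\gamma\phi((\nabla h)^2)$. We first show that some $\nu$ satisfies
$$P(h)\le4H\;\mathbb E_\nu\phi\big((\nabla h)^2\big)\qquad\text{for all real }h.\tag{5}$$
By the minimax theorem, it suffices to prove $\mathbb EP(h)\le4Hb$ for every finitely supported random $h$, where $b=\max_{x,y}\mathbb E\,\phi(\nabla h(x,y)^2)$. This is trivial if $b=0$.

Otherwise, draw $J=\lceil1/(2b)\rceil$ independent copies $h_1,\dots,h_J$. Let $\gamma_i$ attain $P(h_i)$ and depend on $h_i$ only. Put $s_i=(\nabla h_i)^2$ and $f=(h_1,\dots,h_J)$.

The map $f$ is $1$-Lipschitz for the metric $(d(x,y)^2+\|f(x)-f(y)\|^2)^{1/2}$. Apply Lemma 2 in this metric with $\rho=\mu$. Integrate the certificate inequality for $h_i$ against $\gamma_i$, sum over $i$, and let $\lambda\downarrow1$:
$$\sum_i\mathbb E_{\gamma_i}\frac{s_i}{1+\sum_js_j}\le H .$$
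Since $\phi$ is subadditive,
$$\frac{s_i}{1+\sum_js_j}\ge\frac{\phi(s_i)}{1+\sum_{j\ne i}s_j}\ge\phi(s_i)\Big(1-\sum_{j\ne i}\phi(s_j)\Big).$$
At each pair, conditionally on $h_i$, the last factor has mean at least $1-(J-1)b\ge1/2$. Taking expectations gives $J\,\mathbb EP(h)/2\le H$. Hence $\mathbb EP(h)\le4Hb$, and (5) holds.

Now suppose $\nu(\nabla h>L)<\varepsilon/(16H)$, and let $c=4L\sqrt{H/\varepsilon}$. By (5),
$$P(h/c)\le4H\big(L^2/c^2+\nu(\nabla h>L)\big)\le\varepsilon/2 .$$
The duality of Section A.1, for the cost $\phi((\nabla h)^2/c^2)$, gives $u\ge0$ with $\mathbb E_\mu u\le\varepsilon/2$ and
$$\phi\big(\nabla h(x,y)^2/c^2\big)\le\tfrac12(u(x)+u(y)).$$
The set $\{u\le1/2\}$ has probability at least $1-\varepsilon$. For pairs in this set the left side is at most $1/2$, which means $\nabla h(x,y)\le c$. ∎
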